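# Recovery of Ising Models with Side Information: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sihag and Tajer state a sufficient sample size for recovering two partially identical Ising models with $p$ nodes, degrees at most $d$, and common coupling $\lambda>0$. This paper shows that their statement is false in general and gives a short, elementary proof of a corrected one: $(e^{2\lambda d}+1)^2(\cosh\lambda-1)^{-1}\log(4p^2/\delta)$ samples suffice for exact recovery with error probability at most $\delta$. The original statement follows, with its constants, whenever $e^{2\lambda d}\le 8d$. For exact recovery and $d\ge5$, this range is best possible apart from the constant 8. The corrected bound is optimal up to constant factors when the distortion level and the shared fraction of nodes are fixed, $\lambda\le1$, $d\geq 3$, and the class has room for $p^{\Omega(1)}$ disjoint $(d+1)$-cliques outside the shared cluster.**

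## I. Introduction

Structure learning asks how many samples of a graphical model are needed to identify its edges. Sihag and Tajer [1] pose this question for two Ising models that agree on a known set of nodes, with a prescribed number of edge errors allowed. The subject of this paper is their main achievability result, [1, Theorem 1], which is restated as Claim 1 below.

Claim 1 cannot be proved at full strength, because two 4-cycles refute it (Proposition 1). Its sample size grows with $e^{2\lambda d}$, whereas the correct factor is $e^{4\lambda d}$. We prove a corrected bound for all parameter values (Theorem 1) and deduce Claim 1, unchanged, for $e^{2\lambda d}\le8d$ (Corollary 1). A lower bound then shows that a restriction of this form is unavoidable (Corollary 2). The necessary conditions in [1] are separate results, which are neither used nor reproved here.

The sufficient condition in [1] is attributed there to a large deviations analysis of the maximum likelihood (ML) decoder. Its closest predecessor is the ML analysis of Santhanam and Wainwright [2], which bounds a divergence between two models through a matching in the difference of their graphs and then counts the competing graphs. Our counterexample also contradicts their bound for known weights, [2, Theorem 3(a)], as stated in the arXiv version.

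Other proofs recover one neighborhood at a time, by conditional independence tests [3], interaction screening [4], [5], or logistic regression [6]. They rely on uniform concentration of empirical quantities and, in [4] and [5], on restricted strong convexity. These methods allow general couplings, and those of [4]–[6] are computationally efficient. Here, as in [1], the coupling is known and positive, and only the sample size is at issue.

The proof in this paper consists of Markov's inequality, one lemma, and the binomial theorem. It needs no matchings, partition function estimates, or concentration of empirical moments. The tools are classical. The decoder maximizes Besag's pseudo-likelihood [7] over small neighborhoods (see also [8]), the pairwise error is controlled by the Bhattacharyya bound [9], and the lemma comes from the Edwards–Sokal coupling [10], which has been used for Ising inference in, e.g., [11]. The lemma takes the place of the covariance bound in [4], whose proof follows [12] and loses a factor $d+1$. Counting isolated nodes in the coupling avoids this loss.

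For necessary conditions, cliques with one edge removed are used in [2] and [13], and the latter obtains the factor $e^{2\lambda d}$. Approximate recovery of a single graph is treated in [14]. We remove two edges from a clique in two ways that give the same degrees. This yields the factor $e^{4\lambda d}$ and determines, for equal positive couplings, the exponent that is located in the interval $[1,4]$ in [5].

## II. Graph Model

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be simple undirected graphs on $V=\{1,\dots,p\}$. The Ising model on a graph $(V,E)$ with coupling $\lambda>0$ is

$$f(x)=\frac1Z\exp\Big(\lambda\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p, \tag{1}$$

where $Z$ is the normalizing constant. Each edge is counted once, as in [2]. For $u\in V$ and $S\subseteq V\setminus\{u\}$, define

$$h_S(x)\triangleq\lambda\sum_{v\in S}x_v,\qquad g_{u,S}(x)\triangleq\frac{e^{x_uh_S(x)}}{2\cosh h_S(x)}. \tag{2}$$

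If $N$ is the neighborhood of $u$, then (1) shows that $g_{u,N}(x)$ is the conditional probability of $x_u$ given the other coordinates.

## III. Problem Formulation

### A. Graph Similarity Model

Fix $\eta,\gamma\in(0,1)$, positive integers $d$ and $k$, and a known set $V_c\subseteq V$ of size $q\triangleq\lfloor\eta p\rfloor$. Put $\bar q\triangleq p-q$. Following [1], the class $\bar{\mathcal I}$ contains the pairs $(\mathcal G_1,\mathcal G_2)$ that induce the same graph on $V_c$, with at most $\lfloor\gamma k\rfloor$ edges there, and in which each graph has at most $k$ edges and maximum degree at most $d$.

### B. Recovery Criterion

A decoder receives $n$ independent samples from each model and returns a pair in $\bar{\mathcal I}$, with edge sets $\hat E_1$ and $\hat E_2$. For an integer $z\ge0$, its worst-case error probability is

$$\mathsf P(\bar{\mathcal I},z)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\bar{\mathcal I}}\mathbb P\Big[\max_{i\in\{1,2\}}|E_i\Delta\hat E_i|>z\Big]. \tag{3}$$

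The sufficient conditions below allow any dependence between the two sets of samples. In the necessary conditions the two sets are independent. Those conditions also hold if the models share the values observed on $V_c$, since these nodes are isolated in all our constructions.

The statement under study involves the quantities

$$r_1\triangleq\frac{2d(3e^{2\lambda d}+1)}{\sinh^2(\lambda/4)},$$

$$C_1\triangleq\log(2\bar qd-z)+\log\Big(\binom{\bar q}2+q\bar q\Big)+\log\frac4\delta,$$

$$C_2\triangleq2\log(qd-z)+\log\binom q2+\log\frac2\delta,$$

where $\delta\in(0,1)$. Whenever $C_1$ and $C_2$ appear, we assume $q\ge2$ and $z<\min\{2\bar qd,qd\}$, so that they are defined.

**Claim 1** ([1, Theorem 1])**.** *If $n\ge r_1\max\{C_1,2C_2\}$, then some decoder achieves $\mathsf P(\bar{\mathcal I},z)\le\delta$.*

## IV. Main Results

Section IV-A contains the entire proof of the sufficient condition. Section IV-B shows that the correction is needed.

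### A. Sufficient Conditions

For each of the two graphs, with samples $X^{(1)},\dots,X^{(n)}$, and for each node $u$, the decoder selects

$$\hat N(u)\in\arg\max_{S\subseteq V\setminus\{u\},\ |S|\le d}\ \prod_{t=1}^n g_{u,S}(X^{(t)}). \tag{4}$$

If the selected sets are the neighborhoods of a pair in $\bar{\mathcal I}$, it returns that pair. Otherwise it returns two empty graphs.

**Theorem 1.** *Let $\lambda>0$ and $\delta\in(0,1)$. If*

$$n\ge r\log\frac{4p^2}{\delta},\qquad\text{where}\quad r\triangleq\frac{(e^{2\lambda d}+1)^2}{\cosh\lambda-1}, \tag{5}$$

*then the decoder (4) achieves $\mathsf P(\bar{\mathcal I},z)\le\delta$ for every $z\ge0$.*

**Lemma 1.** *Let $X$ follow (1) on a graph of maximum degree at most $d$, and let $c\in\{-1,0,1\}^p$ have $m$ nonzero entries. Then*

$$\mathbb E\cosh\Big(\lambda\sum_vc_vX_v\Big)\ge1+m\,e^{-2\lambda d}(\cosh\lambda-1).$$

*Proof.* We use the coupling of [10]. Put $\tau=e^{-2\lambda}$, so that $f(x)\propto\tau^{D(x)}$, where $D(x)$ counts the edges whose endpoints disagree. Given $X$, delete all such edges, and delete each remaining edge independently with probability $\tau$. Let $F$ be the set of surviving edges. If $x$ is constant on each component of $(V,A)$, where $A\subseteq E$, then

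$$\mathbb P[X=x,F=A]\propto\tau^{D(x)}\,\tau^{|E|-D(x)-|A|}(1-\tau)^{|A|},$$

which does not depend on $x$. For all other $x$ the probability is zero. Hence, given $F$, the components $B$ of $(V,F)$ carry independent uniform signs. If $I$ counts the isolated nodes $v$ of $(V,F)$ with $c_v\ne0$, it follows that

$$\mathbb E\Big[\cosh\Big(\lambda\sum_vc_vX_v\Big)\,\Big|\,F\Big]=\prod_B\cosh\Big(\lambda\sum_{v\in B}c_v\Big)\ge(\cosh\lambda)^I\ge1+I(\cosh\lambda-1).$$

Given any value of $X$, each node is isolated with probability at least $\tau^d$. Therefore $\mathbb EI\ge m\tau^d$. ∎

*Proof of Theorem 1.* Fix one of the graphs, a node $u$ with neighborhood $N$, and a candidate $S\ne N$ in (4). Write $a=h_N(X)$ and $b=h_S(X)$, so that $|a|,|b|\le\lambda d$, and let $R=\sqrt{g_{u,S}/g_{u,N}}$. Summing over the two values of $X_u$ gives

$$\mathbb E\big[R(X)\mid (X_v)_{v\ne u}\big]=\frac{\cosh\frac{a+b}2}{\sqrt{\cosh a\cosh b}}=\sqrt{1-\frac{\cosh(a-b)-1}{2\cosh a\cosh b}}\le1-\frac{\cosh(a-b)-1}{4\cosh^2(\lambda d)}.$$

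Apply Lemma 1 with $c=\mathbf 1_N-\mathbf 1_S$. Since $4e^{2\lambda d}\cosh^2(\lambda d)=(e^{2\lambda d}+1)^2$, we obtain

$$\mathbb ER(X)\le1-\frac{|S\Delta N|}r\le e^{-|S\Delta N|/r}.$$

The decoder can select $S$ only if $\prod_tR(X^{(t)})\ge1$. By Markov's inequality and (5), this event has probability at most

$$\big(\mathbb ER(X)\big)^n\le\Big(\frac{\delta}{4p^2}\Big)^{|S\Delta N|}.$$

At most $\binom pm$ candidates satisfy $|S\Delta N|=m$, so

$$\mathbb P[\hat N(u)\ne N]\le\Big(1+\frac\delta{4p^2}\Big)^p-1\le e^{\delta/(4p)}-1\le\frac\delta{2p}.$$

A union bound over the $2p$ neighborhoods shows that both graphs are recovered exactly with probability at least $1-\delta$. ∎

It remains to compare constants with Claim 1.

**Corollary 1.** *For every $\lambda>0$, the decoder (4) achieves $\mathsf P(\bar{\mathcal I},z)\le\delta$ if*

$$n\ge\frac{e^{2\lambda d}}{8d}\,r_1\max\{C_1,2C_2\}. \tag{6}$$

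*In particular, Claim 1 holds as stated whenever $e^{2\lambda d}\le8d$.*

*Proof.* Put $M=\max\{C_1,2C_2\}$ and $w=e^{2\lambda d}\geq 1$. Since $\binom q2+\binom{\bar q}2+q\bar q=\binom p2$ and $p\ge3$,

$$2e^M\ge e^{C_1}+e^{2C_2}\ge\frac4\delta\binom p2\ge\frac{4p}\delta.$$

Thus $\log(4p^2/\delta)\le2M$. The inequalities $\cosh\lambda-1\ge8\sinh^2(\lambda/4)$ and $(w+1)^2\le w(3w+1)$ give $2r\le wr_1/(8d)$. Hence (6) implies (5). ∎

For fixed $\delta$, Theorem 1 scales as follows.

1. $\lambda=\Theta(1/d)$ with $d\to\infty$: Claim 1 holds for large $d$. Theorem 1 lowers its sample size from order $d^3\log p$ to order $d^2\log p$.
2. $\lambda=\Theta(1/p)$ with $d$ fixed: Claim 1 holds for large $p$. Theorem 1 gives order $p^2\log p$, the rate in [1, Corollary 1].
3. $\lambda=\Theta(1)$ with $d\to\infty$: Theorem 1 gives order $e^{4\lambda d}\log p$. This exceeds the sample size in Claim 1, for the reason explained next.

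### B. Necessary Conditions

When $\lambda$ is large, a sample from a connected graph is usually constant. The cost of flipping one spin depends only on its degree. To separate two graphs with the same degrees, one must therefore wait for two spins to flip together. The following example makes this precise.

**Proposition 1.** *Claim 1 is false for $p=8$, $q=4$, $d=2$, $k=4$, $\lambda=20$, $\delta=1/4$, and $z\in\{0,1\}$.*

*Proof.* Let $\mathcal G_2$ be empty. Label the nodes outside $V_c$ by $1,2,3,4$, and let the edges of $\mathcal G_1$ form either the cycle $1234$ or the cycle $1243$. Both pairs belong to $\bar{\mathcal I}$. For $y\in\{-1,1\}^4$, the respective edge sums in (1) are

$$\phi_0(y)=(y_1+y_3)(y_2+y_4),\qquad\phi_1(y)=(y_1+y_4)(y_2+y_3). \tag{7}$$

Their difference is $(y_1-y_2)(y_4-y_3)$. It vanishes except at the four points

$$\pm(1,-1,1,-1),\qquad\pm(1,-1,-1,1), \tag{8}$$

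where one sum equals $0$ and the other equals $-4$. The two cycles have the same partition function, which is at least $2e^{4\lambda}$. The total variation distance between the models is therefore at most $e^{-4\lambda}=e^{-80}$. For $n=\lfloor e^{80}/10\rfloor$ samples, it is at most $1/10$.

The cycles differ in four edges, so no estimate is within distance $z$ of both. Every decoder thus has $\mathsf P(\bar{\mathcal I},z)\ge(1-1/10)/2>\delta$.

On the other hand, $\sinh^25>5500$ gives $r_1<e^{80}/400$. Also $C_1\le\log5632<9$ and $C_2\le\log3072<9$. Hence $r_1\max\{C_1,2C_2\}<e^{80}/20<n$. ∎

If the sum defining the model in [1] is read over ordered pairs, the coupling doubles. The distance above is then at most $e^{-160}$, and the example still applies. Under (1), the same $n$ also satisfies the hypothesis of [2, Theorem 3(a)] with neighborhood weight $2\lambda$, namely

$$n\ge \frac{6(3e^{80}+1)(3\log 8+2\log 4)}{\sinh^2 10}.$$

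That statement therefore fails as well.

Attaching a clique to the two cycles extends the example to all $d\ge3$ and all $\lambda>0$.

**Theorem 2.** *Let $d\ge3$, $0<\delta\le1/2$, and $s\triangleq\lfloor z/2\rfloor+1$. Let $L$ be a positive integer with $Ls(d+1)\le\bar q$ and $Ls\binom{d+1}2\le k$. If a decoder achieves $\mathsf P(\bar{\mathcal I},z)\le\delta$, then*

$$n\ge\frac{e^{4\lambda(d-2)}}{2^{11}s\,(1-e^{-2\lambda})^2}\log\frac L{8\delta}. \tag{9}$$

*Proof.* *Two close models.* Take a clique on $m=d-3$ nodes and join each of its nodes to each of $1,2,3,4$. Adding one or the other cycle from (7) gives isomorphic graphs $H_0$ and $H_1$ on $d+1$ nodes. Let $\nu$ be the Ising model on the clique alone, and let $T=T(\xi)$ be the sum of its spins $\xi$. The model on $H_j$ is

$$P_j(y,\xi)=\frac1W\,e^{\lambda\phi_j(y)}\,e^{\lambda(y_1+y_2+y_3+y_4)T}\,\nu(\xi),$$

with the same normalizing constant $W$ for both $j$. The models differ only when $y$ is one of the points (8), and there $y_1+\dots+y_4=0$. Hence $\rho\triangleq\sum\sqrt{P_0P_1}$ satisfies

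$$1-\rho=\frac12\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2=\frac{2(1-e^{-2\lambda})^2}W. \tag{10}$$

The points (8) contribute at least $2$ to $W$. The two constant vectors $y$ contribute $2e^{4\lambda}\mathbb E_\nu\cosh(4\lambda T)\ge2$. Thus $W\ge4$ and $\rho\ge1/2$.

Next, $\nu(\xi)=\nu(\mathbf 1)e^{-\lambda(m^2-T^2)/2}$, so $\mathbb E_\nu e^{\lambda(m^2-T^2)/2}\le2^m$. Since $m^2-T^2\ge m(m-|T|)$, Jensen's inequality gives $\lambda\mathbb E_\nu|T|\ge\lambda m-2\log2$, which also holds trivially for $m=0$. A second use of Jensen's inequality yields

$$W\ge e^{4\lambda}\,\mathbb E_\nu e^{4\lambda|T|}\ge2^{-8}e^{4\lambda(d-2)}.$$

Together with (10) and $\rho\ge1/2$, this gives

$$\log\frac1\rho\le2(1-\rho)\le2^{10}(1-e^{-2\lambda})^2e^{-4\lambda(d-2)}. \tag{11}$$

*Reduction to testing.* Choose $J\in\{0,1\}^L$ uniformly. Let $\mathcal G_2$ be empty. Let $\mathcal G_1$ consist of $L$ disjoint blocks outside $V_c$, where block $\ell$ is made of $s$ disjoint copies of $H_{J_\ell}$, with all other nodes isolated. These pairs belong to $\bar{\mathcal I}$. Distinct values of $J$ give graphs at distance at least $4s>2z$, so the decoder identifies $J$ with probability at least $1-\delta$.

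The data from block $\ell$ have law $Q_{J_\ell}$, where $Q_j=P_j^{\otimes ns}$, and the data outside the blocks carry no information about $J$. The largest possible probability of identifying $J$ is therefore

$$\Big(\frac12\sum\max\{Q_0,Q_1\}\Big)^L=(1-\epsilon)^L,\qquad\epsilon\triangleq\frac12\sum\min\{Q_0,Q_1\}.$$

It follows that $e^{-L\epsilon}\ge1-\delta\ge e^{-2\delta}$, so $\epsilon\le2\delta/L$. As in Le Cam's two-point method, the Cauchy–Schwarz inequality gives

$$\rho^{2ns}=\Big(\sum\sqrt{Q_0Q_1}\Big)^2\le\sum\min\{Q_0,Q_1\}\cdot\sum\max\{Q_0,Q_1\}\le4\epsilon\le\frac{8\delta}L.$$

Taking logarithms and using (11) proves (9). ∎

**Corollary 2** (Range of validity)**.** *There is an absolute constant $C$ with the following property. Let $z=0$, $d\ge5$, $\bar q\ge d+1$, and $k\ge\binom{d+1}2$. If $e^{2\lambda d}\ge Cd$, then Claim 1 fails for all sufficiently small $\delta$.*

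*Proof.* As $\delta\to0$, the threshold in Claim 1 is $(2r_1+o(1))\log(1/\delta)$. From $\sinh(\lambda/4)\ge(1-e^{-2\lambda})/8$ we get

$$2r_1\le\frac{2^{10}d\,e^{2\lambda d}}{(1-e^{-2\lambda})^2}.$$

So (9), with $L=s=1$, contradicts Claim 1 for small $\delta$ whenever $e^{2\lambda(d-4)}>2^{21}d$. For $d\ge5$ and $C\ge1$, the bound $d^{1/d}\le2$ gives

$$e^{2\lambda(d-4)}\ge(Cd)^{1-4/d}\ge C^{1/5}d/16.$$

A sufficiently large $C$ completes the proof. ∎

**Corollary 3** (Optimal sample complexity)**.** *Fix $\eta,\alpha\in(0,1)$ and $z\ge0$. Suppose that $0<\lambda\le1$, $3\le d\le p^{1-\alpha}$, $k\ge d^2p^\alpha$, and $0<\delta\le1/2$. For sufficiently large $p$, the least $n$ for which $\mathsf P(\bar{\mathcal I},z)\le\delta$ is achievable is*

$$\Theta\Big(\frac{e^{4\lambda d}}{\lambda^2}\log\frac p\delta\Big),$$

*with constants depending only on $\eta$, $\alpha$, and $z$.*

*Proof.* For the upper bound, use Theorem 1 and $\cosh\lambda-1\ge\lambda^2/2$. For the lower bound, use Theorem 2 with $L=\lfloor(1-\eta)p^\alpha/(2s)\rfloor$, together with $1-e^{-2\lambda}\le2\lambda$ and $e^{-8\lambda}\ge e^{-8}$. ∎

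The estimates (4) make no use of the shared cluster. Under the assumptions of Corollary 3, side information therefore changes the worst-case sample complexity by at most a constant factor. Table I compares the resulting orders with Claim 1.

**TABLE I.** Orders of growth under the assumptions of Corollary 3, with $\delta$ fixed and $d\to\infty$.

| Regime | Threshold in Claim 1 | Optimal sample size |
|---|---|---|
| $\lambda=\Theta(1/d)$ | $d^3\log p$ | $d^2\log p$ |
| $e^{2\lambda d}=\Theta(d)$ | $d^4\log p/\log^2d$ | $d^4\log p/\log^2d$ |
| $\lambda\in(0,1]$ fixed | $d\,e^{2\lambda d}\log p$ | $e^{4\lambda d}\log p$ |

## V. Conclusion

A Bhattacharyya bound at a single node, combined with a count of isolated nodes in the Edwards–Sokal coupling, gives a sufficient sample size for exact recovery at every $\lambda>0$. This proves the sufficient condition of Sihag and Tajer, with its original constants, when $e^{2\lambda d}\le8d$. Their unrestricted statement is false, because graphs with equal degrees can be much harder to distinguish than it allows. Under the assumptions of Corollary 3, the corrected condition is optimal up to constant factors.

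## References

[1] S. Sihag and A. Tajer, "Approximate recovery of Ising models with side information," in *Proc. IEEE International Symposium on Information Theory*, 2020.

[2] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, pp. 4117–4134, 2012. Theorem numbers refer to arXiv:0905.2639.

[3] G. Bresler, E. Mossel, and A. Sly, "Reconstruction of Markov random fields from samples: Some observations and algorithms," *SIAM Journal on Computing*, vol. 42, no. 2, pp. 563–578, 2013.

[4] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," arXiv:1605.07252, 2016.

[5] A. Y. Lokhov, M. Vuffray, S. Misra, and M. Chertkov, "Optimal structure and parameter learning of Ising models," arXiv:1612.05024, 2016.

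[6] S. Wu, S. Sanghavi, and A. G. Dimakis, "Sparse logistic regression learns all discrete pairwise graphical models," in *Proc. Advances in Neural Information Processing Systems*, 2019.

[7] J. Besag, "Statistical analysis of non-lattice data," *The Statistician*, vol. 24, no. 3, pp. 179–195, 1975.

[8] R. F. Barber and M. Drton, "High-dimensional Ising model selection with Bayesian information criteria," arXiv:1403.3374, 2014.

[9] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Transactions on Communication Technology*, vol. 15, no. 1, pp. 52–60, 1967.

[10] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, no. 6, pp. 2009–2012, 1988.

[11] R. Mukherjee and G. Ray, "On testing for parameters in Ising models," arXiv:1906.00456, 2019.

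[12] A. Montanari, "Computational implications of reducing data to sufficient statistics," *Electronic Journal of Statistics*, vol. 9, no. 2, pp. 2370–2390, 2015.

[13] A. Gangrade, B. Nazer, and V. Saligrama, "Lower bounds for two-sample structural change detection in Ising and Gaussian models," arXiv:1710.10366, 2017.

[14] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 4, pp. 625–638, 2016.
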